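# Fully Private Grouped Matrix Multiplication on Fiber Products of Curves, with a Converse for Linear Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fully private grouped matrix multiplication (FPGMM), a master requests a set $\mathcal S$ of products from two libraries, of sizes $L_A$ and $L_B$, while hiding both $\mathcal S$ and its size from any $T$ workers. With an $m\times n$ partition and $r$ block multiplications per worker, Tauz and Dolecek achieve recovery threshold $|\mathcal S|mn+|\mathcal S|mn/r+2T-1$. Over sufficiently large fields, and with the same work per worker, we achieve $|\mathcal S|mn+wn/r+T+c$. Here $w\le|\mathcal S|$ counts the distinct matrices requested from the second library, and $c$ is a large constant depending only on $L_A,m,r$. For linear schemes of this form, we prove that this is optimal up to $c$ in the worst case over relabelings of the request, provided that the request leaves $r$ matrices of the first library unused and that $L_B$ and the number of workers are large enough. For large $n$, we also give somewhat weaker bounds whose constants are independent of both libraries.

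## I. Introduction and Motivation

Coded computation lets a master distribute large matrix products without waiting for slow workers, known as stragglers. When the workers already store the matrices, the sensitive information is which products the master wants. Fully private matrix multiplication (FPMM) hides the indices of one product from two shared libraries [2]–[4]. Tauz and Dolecek [1] introduced FPGMM, where the master requests an arbitrary set $\mathcal S$ of products and also hides their number.

In the scheme of [1], matrices of the first library are cut into $m$ row blocks and matrices of the second into $n$ column blocks. Each worker returns a sum of $r$ products of coded blocks, where $r\mid mn$. With privacy against $T$ colluding workers, the master needs

$$R_{\rm TD}=|\mathcal S|mn+\frac{|\mathcal S|mn}{r}+2T-1 \tag{1}$$

responses. We know of no better published threshold for general FPGMM requests. The first term of (1) counts the desired blocks, and the second counts interference from undesired products. Comparable overheads occur in cross-subspace alignment (CSA) and Lagrange-based batch codes [4]–[6]. Repeated matrices in a request were exploited without privacy in [7], and [1] proposes doing so in FPGMM as future work.

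In this paper, we reduce the interference term to $wn/r$, where $w$ is the number of distinct matrices requested from the second library. This saves a factor of $m|\mathcal S|/w$. The collusion term becomes $T$. The price is an additive constant depending on $L_A,m,r$, a larger field, and a slower decoder. We then prove that both new terms are necessary for linear schemes, in the worst case over relabelings, when the request leaves $r$ matrices of the first library unused and $L_B$ and the number of workers are large.

The closest results of this precision concern a single product with $r=1$. Zhu and Li [3] achieve $(m+1)(n+T)-1$ for FPMM. In secure multiplication, where the matrices themselves are secret, linear schemes with MDS masks need $mn+\max(m,n)+2T-1$ workers [8]. For $T=1$ and non-binary fields, the linear optimum in that problem is $mn+m+n$ [9]. These converses do not apply to FPGMM, where only indices are hidden.

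Our construction draws on several known ideas. Separating computations by poles comes from CSA codes [1], [5], which were extended to curves in [13]. Confining interference to a subfield generated by all coordinates but one comes from the Reed–Solomon repair scheme of Tamo, Ye and Barg [10], applied to secure multiplication in [11]. We realize such subfields on a fiber product of curves, as is done for locally recoverable codes [12]. Multiplying a public code by a masked one is the principle of star-product private information retrieval (PIR) [14], and our masks are those of [15], [16]. The converse uses the standard PIR device of changing the request while the colluders' view stays the same [17].

Section II gives the model, and Section III works through an example. Section IV states the results, which are proved in Sections V and VI. Section VII concludes.

*Notation:* We write $[N]=\{1,\dots,N\}$, and $\operatorname{row}(Q)$ for the row space of a matrix $Q$. The algebraic closure of $\mathbb F_q$ is $\overline{\mathbb F}_q$. The Riemann–Roch space of a divisor $H$ is $\mathcal L(H)$.

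## II. System Model and Preliminaries

We use the model of [1]. Each of $N$ workers stores matrices $\mathbf A_1,\dots,\mathbf A_{L_A}$ and $\mathbf B_1,\dots,\mathbf B_{L_B}$ in $\mathbb F_q^{\alpha\times\alpha}$, where $\alpha$ is large. The request $\mathcal S$ is a uniformly random non-empty subset of $[L_A]\times[L_B]$, independent of the libraries. The master wants $\mathbf A_i\mathbf B_j$ for all $(i,j)\in\mathcal S$. It sends a query $\mathbf q_g$ to each worker $g$, who returns $\mathbf U_g$ unless it straggles. For a given $T\ge1$, privacy means

$$I(\mathcal S;\mathbf q_{\mathcal T},\mathbf A_{[L_A]},\mathbf B_{[L_B]})=0\quad\text{for all }\mathcal T\subseteq[N],\ |\mathcal T|\le T. \tag{2}$$

There are three performance metrics.

- The *recovery threshold* $R(\mathcal S)$ is the least $R\le N$ such that any $R$ outputs suffice for zero-error decoding. It is infinite if there is no such $R$. Our upper bounds on $R(\mathcal S)$ apply whenever they do not exceed $N$.
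- The *normalized download cost* (NDC) $D$ is the number of symbols in $R$ outputs, divided by $|\mathcal S|\alpha^2$.
- The *normalized computational complexity* (NCC) $C$ is the work of one worker using standard multiplication, divided by $|\mathcal S|\alpha^3$.

Let $m$ and $n$ divide $\alpha$. Cut $\mathbf A_i$ into equal row blocks $\mathbf A_{i,u}$, $u\in[m]$, and $\mathbf B_j$ into equal column blocks $\mathbf B_{j,v}$, $v\in[n]$. A scheme is *$(m,n,r)$-linear* if the following hold.

1. Each output has the form
$$\mathbf U_g=\sum_{k=1}^r\Big(\sum_{i,u}a^{(g)}_{i,u,k}\mathbf A_{i,u}\Big)\Big(\sum_{j,v}b^{(g)}_{j,v,k}\mathbf B_{j,v}\Big), \tag{3}$$
with scalar coefficients determined by $\mathbf q_g$.
2. The master obtains each desired block as a linear combination of the received outputs, with scalar coefficients that work for all contents of the libraries.

The query distribution is arbitrary, subject to (2). The scheme of [1] is $(m,n,r)$-linear.

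Let $\ell(\mathcal S)$ and $w(\mathcal S)$ be the numbers of distinct first and second indices in $\mathcal S$. A *relabeling* of $\mathcal S$ is its image under a permutation of $[L_A]$ and a permutation of $[L_B]$.

We use the following standard facts. The last two are the Riemann–Roch theorem and the Hasse–Weil bound.

**Lemma 1** ([18]). *Consider a smooth, projective, geometrically irreducible curve of genus $\gamma$ over $\mathbb F_q$, and a divisor $H$ defined over $\mathbb F_q$.*

*(a) A nonzero function in $\mathcal L(H)$ vanishes at no more than $\deg H$ rational points outside the support of $H$.*

*(b) If $\deg H>2\gamma-2$, then $\dim\mathcal L(H)=\deg H+1-\gamma$.*

*(c) The curve has at least $q+1-2\gamma\sqrt q$ rational points.*

## III. Illustrative Example and Discussion

Let $L_A=2$, $m=2$, $n=6$, $r=T=1$ and $\mathcal S=\{(1,1),(2,2)\}$, with any $L_B\ge2$. Take a large field of characteristic other than 3. Assign the workers distinct points on the smooth cubic $y_1^3-y_2^3=1$, and write $z=y_1^3$. Choose distinct $f_1,\dots,f_4\notin\{0,1\}$ that differ from the workers' values of $z$. At its point, each worker multiplies

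$$\widehat{\mathbf A}=\mathbf A_{1,1}y_1+\mathbf A_{1,2}y_1^2+\mathbf A_{2,1}y_2+\mathbf A_{2,2}y_2^2$$

by

$$\widehat{\mathbf B}=\sum_{v=1}^3\left(\frac{\mathbf B_{1,v}y_2^{v-1}}{z-f_1}+\frac{\mathbf B_{1,v+3}y_2^{v-1}}{z-f_2}+\frac{\mathbf B_{2,v}y_1^{v-1}}{z-f_3}+\frac{\mathbf B_{2,v+3}y_1^{v-1}}{z-f_4}\right)+\sum_{j,v}\zeta_{j,v}\mathbf B_{j,v},$$

where the $\zeta_{j,v}$ are independent uniform scalars. The worker receives only the total coefficient of each block. Those of $\widehat{\mathbf A}$ do not depend on the request and those of $\widehat{\mathbf B}$ are uniform, so the scheme is private.

Clearing denominators turns $\widehat{\mathbf A}\widehat{\mathbf B}$ into a polynomial of degree at most 14 in $y_1,y_2$. By Bézout's theorem, any $3\cdot14+1=43$ outputs determine it on the cubic.

Over $\overline{\mathbb F}_q$, the points with $z=f_1$ form a $3\times3$ grid. On this grid,

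$$(z-f_1)\widehat{\mathbf A}\widehat{\mathbf B}=(\mathbf A_{1,1}y_1+\mathbf A_{1,2}y_1^2)(\mathbf B_{1,1}+\mathbf B_{1,2}y_2+\mathbf B_{1,3}y_2^2)+(\text{a function of }y_2).$$

Interpolation on the grid yields six desired blocks. The six undesired products involving $\mathbf A_2$ occupy only three dimensions, because they depend on one coordinate. The other three poles work in the same way.

Thus 43 outputs suffice, whereas (1) gives 49. For any $n$ divisible by 3, the same construction gives $6n+7$ in place of $8n+1$. The general scheme assigns a coordinate to each *subset* of the first library. A block of $\mathbf B_j$ then pays for interference only once, however many requested products contain it.

## IV. Main Result

**Theorem 1.** *For all positive integers $L_A,m,r$ there is a constant $c=c(L_A,m,r)$ with the following property. For all $L_B,n,T,N$, and every field with $q\ge2N+L_AL_Bn+2c^2$, there is an $(m,n,r)$-linear scheme satisfying (2) that achieves, for every request $\mathcal S$,*

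$$\text{Recovery threshold:}\quad R(\mathcal S)\le|\mathcal S|mn+\frac{w(\mathcal S)\,n}{r}+T+c, \tag{4}$$

$$\text{NDC:}\quad D\le1+\frac{w(\mathcal S)}{rm|\mathcal S|}+\frac{T+c}{|\mathcal S|mn},$$

$$\text{NCC:}\quad C=\mathcal O\!\left(\frac r{|\mathcal S|mn}\right).$$

**Theorem 2.** *Let $\mathcal S$ be a request with $\ell=\ell(\mathcal S)\le L_A-r$, and let $w=w(\mathcal S)$. Put*

$$R_0=|\mathcal S|mn+\frac{wn}r+T,\qquad \rho=\binom{L_A-r}{\ell}\Big/\binom{L_A}{\ell},\qquad J=\left\lfloor\frac{L_B}{w}\right\rfloor .$$

*Assume $T\le L_AL_Bmn$ and $N\ge2R_0/\rho$. Then, over any finite field, every $(m,n,r)$-linear scheme satisfying (2) has a relabeling $\mathcal S'$ of $\mathcal S$ with*

$$R(\mathcal S')\ge R_0-\frac{4T}{\rho J}. \tag{5}$$

*If $J>4rT/\rho$, then $R(\mathcal S')\ge R_0$.*

**Remark 1.** When $J>4rT/\rho$ and both theorems apply, the best worst-case threshold over the relabelings of $\mathcal S$ lies between $R_0$ and $R_0+c$. One scheme attains this for all such requests simultaneously, and the gap does not grow with $|\mathcal S|$, $n$, $T$, $N$ or $L_B$. A linear scheme that can serve the full request has $N\ge L_AL_Bmn$. For such a scheme, the condition on $N$ holds automatically once $L_B$ is large.

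**Remark 2.** The bound (4) is smaller than (1) exactly when $(m|\mathcal S|-w)n/r+T-1>c$. Fix $L_A,m,r,T$. As $|\mathcal S|n$ grows, the download overhead $D-1$ falls from $1/r$ to at most $1/(rm)+o(1)$. For a uniformly random request and $L_B\to\infty$, we have $w\le L_B$ and, with high probability, $|\mathcal S|=(1/2+o(1))L_AL_B$. The overhead is then at most $2/(rmL_A)+o(1)$, even when $m=n=1$. Such requests use the whole first library, so Theorem 2 does not cover them.

**Remark 3.** Our constant is $c=(3t+2)\kappa$, with $t=2^{L_A}-1$ and $\kappa=\prod_{\emptyset\ne I\subseteq[L_A]}(|I|rm+1)$. It is doubly exponential in $L_A$. We prove two variants with smaller constants.

- If $w(\mathcal S)$ is replaced by $|\mathcal S|$, then Theorem 1 holds with $c=(3L_A+2)(rm+1)^{L_A}$ (Section V-A).
- If $q$ is sufficiently large in terms of $L_A,L_B,m,n,r,T,N$, then (4) holds with $c=2(rm+L_A)^{2L_A}$ (Appendix B).

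For large $n$, the dependence on $L_A$ can be removed while keeping almost the full factor-$m$ saving.

**Theorem 3.** *Given $m,r$ and $\delta\in(0,1]$, put $t=\lceil2(rm+1)/\delta\rceil$ and $\kappa=(rm+1)^t$. Assume $n\ge4r(t+2)\kappa/\delta$ and $q\ge2\kappa N+L_AL_Bn+16t^2\kappa^2$. Each of the following bounds is achieved, for all $\mathcal S$, by an $(m,n,r)$-linear scheme satisfying (2):*

$$\text{(a)}\quad R(\mathcal S)\le|\mathcal S|mn+(1+\delta)\frac{|\mathcal S|n}r+(\kappa+1)T,$$

$$\text{(b)}\quad R(\mathcal S)\le|\mathcal S|mn+\frac{(|\mathcal S|+\delta L_AL_B)\,n}r+T.$$

Part (a) suits sparse requests with few colluders. Part (b) suits requests containing a constant fraction of all pairs, which are typical in the model.

## V. Achievable Scheme: Proofs of Theorems 1 and 3

We first describe the curve. Given integers $d_1,\dots,d_t\ge2$, put $\kappa=d_1\cdots d_t$ and choose distinct $\theta_1,\dots,\theta_t\in\mathbb F_q$. Let $\epsilon_\tau=1$ if the characteristic divides $d_\tau$, and let $\epsilon_\tau=0$ otherwise. Define $\mathcal X$ in the coordinates $z,y_1,\dots,y_t$ by

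$$y_\tau^{d_\tau}=(z-\theta_\tau)(1+\epsilon_\tau y_\tau),\qquad\tau\in[t]. \tag{6}$$

Call a monomial in $y_1,\dots,y_t$ *reduced* if its degree in each $y_\tau$ is less than $d_\tau$.

**Lemma 2.** *Suppose $q\ge16t^2\kappa^2$.*

*(a) $\mathcal X$ is a smooth, geometrically irreducible affine curve, and its smooth projective model adds only the poles of $z$. The pole divisor $G$ of $z$ has degree $\kappa$, as does the zero divisor $Z_f$ of $z-f$ for each $f\in\mathbb F_q$.*

*(b) For $f\notin\{\theta_1,\dots,\theta_t\}$, the fiber $z=f$ over $\overline{\mathbb F}_q$ is a $d_1\times\dots\times d_t$ grid in the coordinates $y_1,\dots,y_t$.*

*(c) We have $y_\tau^e\in\mathcal L(G)$ for $0\le e<d_\tau$. Hence every reduced monomial lies in $\mathcal L(tG)$.*

*(d) The genus is at most $t\kappa$, and $\mathcal X$ has at least $q/2-\kappa$ affine rational points.*

The proof is in Appendix A.

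### A. General Scheme

*1) Encoding Phase:* Fix a public list of non-empty sets $I_1,\dots,I_t\subseteq[L_A]$, called *patterns*, that includes all singletons. Use the curve (6) with $d_\tau=|I_\tau|rm+1$, and set $c=(3t+2)\kappa$. The field-size hypothesis gives $q\ge2N+L_AL_Bn+16t^2\kappa^2$. By Lemma 2(d), we can fix distinct affine rational points $x_1,\dots,x_N$. Also fix bijections

$$e_\tau:I_\tau\times[m]\times[r]\to[d_\tau-1].$$

None of these choices depends on $\mathcal S$.

For each $j$ that occurs in $\mathcal S$, the master partitions $\{i:(i,j)\in\mathcal S\}$ into patterns. Let $w_\tau$ be the number of $j$ whose partition uses $I_\tau$. Then $\sum_\tau w_\tau|I_\tau|=|\mathcal S|$.

Let $\mathcal M_\tau$ be the set of the $\kappa/d_\tau$ reduced monomials that do not involve $y_\tau$. A *packet of type $\tau$* is an array of cells indexed by $[r]\times\mathcal M_\tau$. The master places the $w_\tau n$ blocks of the matrices $\mathbf B_j$ that use $I_\tau$ into as few packets of type $\tau$ as possible, with at most one block per cell. The total number $P$ of packets satisfies

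$$P\kappa=\kappa\sum_\tau\left\lceil\frac{w_\tau nd_\tau}{r\kappa}\right\rceil\le|\mathcal S|mn+\frac nr\sum_\tau w_\tau+t\kappa. \tag{7}$$

Write $\mathbf B^\sigma_{k,\mu}$ for the block in cell $(k,\mu)$ of packet $\sigma$, taken to be zero if the cell is empty.

The packets receive distinct elements $f_\sigma\in\mathbb F_q$, different from all $\theta_\tau$ and all $z(x_g)$. This is possible because $P\le L_AL_Bn$. The master draws independent uniform functions $\zeta_{j,v,k}\in\mathcal L(hG)$ for all $(j,v,k)\in[L_B]\times[n]\times[r]$, where

$$h=\lceil T/\kappa\rceil+2t.$$

The encoding functions are

$$a_{i,u,k}=\sum_{\tau:\,i\in I_\tau}y_\tau^{e_\tau(i,u,k)},\qquad b_{j,v,k}=\zeta_{j,v,k}+\sum_{(\sigma,\mu)}\frac{\mu}{z-f_\sigma}. \tag{8}$$

The last sum is over the pairs for which cell $(k,\mu)$ of packet $\sigma$ holds the block with index $(j,v)$. The query $\mathbf q_g$ consists of $m,n,r$ and the values of all the functions (8) at $x_g$.

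*2) Query and Computation:* Worker $g$ computes (3) with these values. Its output is $\mathbf U(x_g)$, where $\mathbf U=\sum_{k=1}^r\widehat{\mathbf A}_k\widehat{\mathbf B}_k$ and

$$\widehat{\mathbf A}_k=\sum_{\tau=1}^t\sum_{i\in I_\tau}\sum_{u=1}^m\mathbf A_{i,u}\,y_\tau^{e_\tau(i,u,k)},\qquad
\widehat{\mathbf B}_k=\sum_\sigma\frac{\sum_\mu\mathbf B^\sigma_{k,\mu}\,\mu}{z-f_\sigma}+\sum_{j,v}\zeta_{j,v,k}\mathbf B_{j,v}. \tag{9}$$

*3) Reconstruction:* By Lemma 2(c), the entries of $\widehat{\mathbf A}_k$ lie in $\mathcal L(G)$. Since $h\ge t$, those of $\widehat{\mathbf B}_k$ lie in $\mathcal L(hG+\sum_\sigma Z_{f_\sigma})$. The entries of $\mathbf U$ therefore lie in $\mathcal L((h+1)G+\sum_\sigma Z_{f_\sigma})$. This divisor has degree $(P+h+1)\kappa$, and its support contains no $x_g$. By Lemma 1(a), the function $\mathbf U$ is determined linearly by any

$$(P+h+1)\kappa+1\le(P+2t+2)\kappa+T \tag{10}$$

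outputs.

Consider a packet $\sigma$ of type $\tau$. Every term of $\widehat{\mathbf B}_k$ other than the one belonging to $\sigma$ is regular on the fiber $z=f_\sigma$. On this fiber, (9) gives

$$(z-f_\sigma)\mathbf U=\sum_{k=1}^r\sum_{i\in I_\tau}\sum_{u=1}^m\sum_{\mu\in\mathcal M_\tau}\mathbf A_{i,u}\mathbf B^\sigma_{k,\mu}\,y_\tau^{e_\tau(i,u,k)}\mu+\mathbf I_\sigma. \tag{11}$$

Here $\mathbf I_\sigma$ collects the contributions of the summands of $\widehat{\mathbf A}_k$ with type different from $\tau$. Neither these summands nor the monomials in $\mathcal M_\tau$ involve $y_\tau$. So $\mathbf I_\sigma$ does not depend on $y_\tau$.

By Lemma 2(b), every function on the fiber has a unique expansion in reduced monomials. The expansion of $\mathbf I_\sigma$ uses only $\mathcal M_\tau$. The monomials $y_\tau^{e_\tau(i,u,k)}\mu$ in (11) are reduced, pairwise distinct, and outside $\mathcal M_\tau$. The master can therefore read off every $\mathbf A_{i,u}\mathbf B^\sigma_{k,\mu}$ with $i\in I_\tau$. Over all packets, these are exactly the desired blocks.

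This expresses each desired block as a linear combination of the outputs, with coefficients in $\overline{\mathbb F}_q$ that do not depend on the libraries. The linear equations that such coefficients must satisfy are defined over $\mathbb F_q$, so they also have a solution over $\mathbb F_q$.

Combining (7) and (10) gives

$$R(\mathcal S)\le|\mathcal S|mn+\frac nr\sum_\tau w_\tau+T+(3t+2)\kappa.$$

If all non-empty subsets are patterns, each $j$ needs only one pattern. Then $\sum_\tau w_\tau=w(\mathcal S)$, which proves (4). If only singletons are patterns, then $\sum_\tau w_\tau=|\mathcal S|$, which proves the first variant in Remark 3.

### B. Privacy

Fix $\mathcal T$ with $|\mathcal T|\le T$. Both $hG$ and $hG-\sum_{g\in\mathcal T}x_g$ have degree at least $2t\kappa\ge2\gamma$. By Lemma 1(b), the dimensions of their Riemann–Roch spaces differ by $|\mathcal T|$. Thus evaluation at the points $x_g$, $g\in\mathcal T$, maps $\mathcal L(hG)$ onto $\mathbb F_q^{\mathcal T}$.

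Conditioned on any request and any libraries, the values $b_{j,v,k}(x_g)$, $g\in\mathcal T$, are therefore jointly uniform. The values $a_{i,u,k}(x_g)$ are fixed in advance. Hence $\mathbf q_{\mathcal T}$ is independent of the request and the libraries taken together. Since the request is independent of the libraries, (2) follows.

### C. System Complexities and Decoding Complexity

Each output has $\alpha^2/(mn)$ symbols, so $D=R/(|\mathcal S|mn)$. A worker uses $\mathcal O(r(L_A+L_B)\alpha^2)$ operations to encode and $\mathcal O(r\alpha^3/(mn))$ to multiply. The second term dominates for large $\alpha$. This completes the proof of Theorem 1. ∎

The worker's computation has exactly the form used in [1], so the comparison with (1) holds for any block multiplication algorithm. The master finds its decoding coefficients at a cost independent of $\alpha$ and applies them in $\mathcal O(|\mathcal S|R\alpha^2)$ operations. We do not obtain the near-linear-time interpolation available in [1].

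### D. Constants Independent of the Libraries

We now prove Theorem 3. Use the curve (6) with the stated $t$ and with $d_\tau=rm+1$ for all $\tau$. For a pair $(i,j)$, place the blocks of $\mathbf B_j$ into $p=\lceil n(rm+1)/(r\kappa)\rceil$ packets, each carrying the *label* $i$. By the choice of $t$,

$$p\kappa\le mn+\frac nr+\kappa,\qquad \frac{p\kappa}t\le\frac{\delta n}{2r}+\kappa. \tag{12}$$

Given a list of $P'$ such packets, spread them as evenly as possible over the $t$ types and choose their poles $f_\sigma$ as before. By Lagrange interpolation, there are polynomials $\lambda_{\tau,i}(z)$ of degree less than $\lceil P'/t\rceil$ with the following property. For every listed packet $\sigma$ of type $\tau$, the value $\lambda_{\tau,i}(f_\sigma)$ is 1 if $\sigma$ has label $i$, and 0 otherwise. Replace the first function in (8) by

$$a_{i,u,k}=\xi_{i,u,k}(z)+\sum_{\tau=1}^t\lambda_{\tau,i}(z)\,y_\tau^{(k-1)m+u},$$

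where the polynomials $\xi_{i,u,k}$ are specified below. Define $b_{j,v,k}$ by (8), using only the $P=|\mathcal S|p$ packets of requested pairs.

On the fiber of a packet with type $\tau$ and label $i$, the matrix $\widehat{\mathbf A}_k$ equals $\sum_u\mathbf A_{i,u}y_\tau^{(k-1)m+u}$ plus terms free of $y_\tau$. So the extraction in (11) is unchanged. If all $\lambda_{\tau,i}$ and $\xi_{i,u,k}$ have degree less than $\eta$, then $a_{i,u,k}\in\mathcal L(\eta G)$, and (10) becomes

$$R(\mathcal S)\le(P+\eta+2t+1)\kappa+T. \tag{13}$$

The hypothesis on $n$ says that $(2t+4)\kappa\le\delta n/(2r)$.

For part (a), list only the requested packets, and let the $\xi_{i,u,k}$ be independent uniform polynomials of degree less than $T$. Choose the worker points with distinct $z$-coordinates. This is possible because a fiber has at most $\kappa$ points and $q/2-\kappa\ge\kappa N$. The values of the $a_{i,u,k}$ at any $T$ workers are now jointly uniform and independent of the values of the $b_{j,v,k}$, so (2) holds. Taking $\eta=\max(\lceil P/t\rceil,T)\le P/t+T$ in (13) and using (12) gives

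$$R(\mathcal S)\le|\mathcal S|\left(mn+\frac nr+\frac{\delta n}{2r}+(2t+3)\kappa\right)+(\kappa+1)T.$$

This implies (a).

For part (b), list the packets of all $L_AL_B$ pairs, fix their types and poles in advance, and set $\xi_{i,u,k}=0$. The functions $a_{i,u,k}$ are then independent of $\mathcal S$, so Section V-B applies. Taking $\eta=\lceil L_AL_Bp/t\rceil$ gives

$$R(\mathcal S)\le|\mathcal S|\left(mn+\frac nr\right)+L_AL_B\left(\frac{\delta n}{2r}+(2t+4)\kappa\right)+T.$$

This implies (b). ∎

## VI. Converse: Proof of Theorem 2

Expanding (3) gives

$$\mathbf U_g=\sum_{i,u,j,v}Q_g[(i,u),(j,v)]\,\mathbf A_{i,u}\mathbf B_{j,v},$$

where $Q_g$ is an $mL_A\times nL_B$ matrix of rank at most $r$. For a request $\mathcal S'$, let $\mathcal D_{\mathcal S'}$ be the space of matrices supported on the positions with $(i,j)\in\mathcal S'$. Its dimension is $|\mathcal S'|mn$.

The block products are linearly independent as functions of the libraries. Decoding from a set $\mathcal R$ of workers therefore requires

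$$\mathcal D_{\mathcal S'}\subseteq\operatorname{span}\{Q_g:g\in\mathcal R\}. \tag{14}$$

By (2), the joint law of any $T$ of the matrices $Q_g$ is the same for every request.

Let $\bar R$ be the largest threshold among the relabelings of $\mathcal S$. We may assume $\bar R\le R_0$, so that $\bar R\le\rho N/2$. We also have $\bar R\ge T$. Otherwise the span of $Q_1,\dots,Q_{\bar R}$ would have the same law under every relabeling, and would almost surely contain $\mathcal D_{\mathcal S'}$ for all of them. The relabelings cover all pairs, so this would give $\bar R\ge L_AL_Bmn\ge T$, a contradiction.

### A. Choosing the Request and the Responding Workers

Fix disjoint sets $Y_1,\dots,Y_J\subseteq[L_B]$ of size $w$. For each $\ell$-subset $I\subseteq[L_A]$ and each $s\in[J]$, fix a relabeling whose sets of first and second indices are $I$ and $Y_s$. Choose $(I,s)$ uniformly, and run the scheme on the corresponding request $\mathcal S'$.

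Call worker $g$ *good* if the rows $(i,u)$ of $Q_g$ with $i\notin I$ span $\operatorname{row}(Q_g)$. Some set of at most $r$ rows spans $\operatorname{row}(Q_g)$, and these rows involve at most $r$ indices $i$. Since $Q_g$ is independent of $I$, the set $I$ avoids those indices with probability at least $\rho$. The number $X$ of good workers thus satisfies $\mathbb EX\ge\rho N$. As $X\le N$, it follows that

$$\Pr[X\ge\rho N/2]\ge\rho/2. \tag{15}$$

Let $E_s\subseteq\mathbb F_q^{nL_B}$ be the coordinate subspace of the positions $(j,v)$ with $j\in Y_s$. It has dimension $wn$. Define

$$W_0=\operatorname{span}\{Q_1,\dots,Q_T\},\qquad V_0=\sum_{g=1}^T\operatorname{row}(Q_g),$$

$$\Lambda=\dim(W_0\cap\mathcal D_{\mathcal S'})+\frac1r\dim(V_0\cap E_s).$$

For fixed $I$, the $J$ spaces $\mathcal D_{\mathcal S'}$ have disjoint supports. Their intersections with a fixed $W_0$ therefore have total dimension at most $T$. Likewise, $\sum_s\dim(V_0\cap E_s)\le rT$. The pair $(W_0,V_0)$ is independent of $(I,s)$, so $\mathbb E\Lambda\le2T/J$.

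Together with (15), this shows that some outcome of positive probability has

$$X\ge\rho N/2\ge\bar R\qquad\text{and}\qquad\Lambda\le\frac{4T}{\rho J}. \tag{16}$$

Fix this outcome. Let $\mathcal R$ consist of workers $1,\dots,T$ and $\bar R-T$ good workers outside $[T]$.

### B. Counting Dimensions

Put $W=\operatorname{span}\{Q_g:g\in\mathcal R\}$ and $\mathcal D=\mathcal D_{\mathcal S'}$. By (14), $W_0+\mathcal D\subseteq W$. Let $\Delta=\dim W/(W_0+\mathcal D)$. Then

$$\bar R-T\ge\dim W/W_0=|\mathcal S|mn-\dim(W_0\cap\mathcal D)+\Delta. \tag{17}$$

Choose $g_1,\dots,g_\Delta\in\mathcal R$ whose matrices give a basis of $W/(W_0+\mathcal D)$, and put

$$V=V_0+\operatorname{row}(Q_{g_1})+\dots+\operatorname{row}(Q_{g_\Delta}).$$

We claim that $\operatorname{row}(Q_g)\subseteq V$ for all $g\in\mathcal R$. This is clear for $g\le T$. Any other $Q_g$ is a linear combination of $Q_{g_1},\dots,Q_{g_\Delta}$, an element of $W_0$, and an element of $\mathcal D$. Elements of $\mathcal D$ vanish on the rows with $i\notin I$, so those rows of $Q_g$ lie in $V$. They span $\operatorname{row}(Q_g)$ because $g$ is good. This proves the claim.

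The rows of the matrices in $\mathcal D$ span $E_s$. Since $\mathcal D\subseteq W$, the claim gives $E_s\subseteq V$. Hence

$$r\Delta\ge\dim V/V_0\ge wn-\dim(V_0\cap E_s).$$

Substituting into (17) yields $\bar R\ge R_0-\Lambda$, and (16) gives (5). Finally, $\bar R-R_0$ is an integer multiple of $1/r$. If $J>4rT/\rho$, it exceeds $-1/r$ and so is non-negative. ∎

## VII. Conclusion

Over large enough fields, we reduced the interference term of FPGMM from $|\mathcal S|mn/r$ to $w(\mathcal S)n/r$ and the collusion term from $2T-1$ to $T$, at the cost of an additive constant depending on $L_A,m,r$. Under the hypotheses of Theorem 2, with $L_B$ large, the result is optimal among $(m,n,r)$-linear schemes up to that constant. It remains open how small the constant can be, and what the optimal threshold is for requests that use more than $L_A-r$ matrices of the first library.

## Appendix

### A. Proof of Lemma 2

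For $\omega\ne0$, the polynomial $Y^{d_\tau}-\omega(1+\epsilon_\tau Y)$ has distinct roots. Indeed, if $\epsilon_\tau=1$, its derivative is $-\omega$. If $\epsilon_\tau=0$, its derivative vanishes only at $0$, which is not a root. This proves (b).

For (a), adjoin $y_1,\dots,y_t$ to $\overline{\mathbb F}_q(z)$ in order. The equations with index less than $\tau$ are monic and have distinct roots at $z=\theta_\tau$. This place is therefore unramified in the field generated before step $\tau$, and $z-\theta_\tau$ is a uniformizer at any place above it. At such a place, equation $\tau$ is an Eisenstein polynomial. Step $\tau$ thus has degree $d_\tau$, and the whole extension has degree $\kappa$.

The coordinate ring of (6) is spanned over $\overline{\mathbb F}_q[z]$ by the $\kappa$ reduced monomials. These are independent in the field just constructed, so the ring embeds in that field. Hence $\mathcal X$ is geometrically irreducible and $z$ has degree $\kappa$.

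At a point with $z\ne\theta_\tau$, equation $\tau$ has nonzero derivative with respect to $y_\tau$. At most one $\tau$ has $z=\theta_\tau$. For that index, $y_\tau=0$ and the equation has nonzero derivative with respect to $z$. Since equation $\tau$ involves only $z$ and $y_\tau$, the Jacobian has rank $t$ everywhere. Thus $\mathcal X$ is smooth. Its coordinate ring is also finite over the polynomial ring in $z$, so its points are exactly the places at which $z$ is finite. This proves (a).

For (c), let $\nu$ be the valuation at a pole of $y_\tau$. This is also a pole of $z$. By (6),

$$d_\tau\,\nu(y_\tau)=\nu(z)+\nu(1+\epsilon_\tau y_\tau)\ge\nu(z)+\nu(y_\tau).$$

Therefore $\nu(y_\tau^e)\ge\nu(z)$ for $0\le e\le d_\tau-1$.

For (d), the functions $z^j\mu$, with $0\le j\le M$ and $\mu$ reduced, are independent elements of $\mathcal L((M+t)G)$. For large $M$, Lemma 1(b) gives $(M+1)\kappa\le(M+t)\kappa+1-\gamma$. Hence $\gamma\le t\kappa$, and so $2\gamma\sqrt q\le q/2$. At most $\kappa$ rational points are poles of $z$, and Lemma 1(c) completes the proof. ∎

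### B. A Smaller Constant over Large Fields

This argument proves the second variant in Remark 3 and uses no curves. Let $p_1,\dots,p_{L_A}$ be the first $L_A$ primes greater than $rm$. Put $K=\prod_ip_i$ and $p_I=\prod_{i\in I}p_i$. Use the public polynomials

$$a_{i,u,k}(x)=x^{((k-1)m+u)K/p_i},$$

all of which have degree less than $K$.

For non-empty $I\subseteq[L_A]$, let $w_I$ count the $j$ with $\{i:(i,j)\in\mathcal S\}=I$, and put $s_I=\lceil w_In/r\rceil$. Place the blocks of these matrices $\mathbf B_j$ in distinct cells $(k,\beta)$, with $k\in[r]$ and $0\le\beta<s_I$. Choose integer offsets $o_I\ge T+K$ such that the intervals $[o_I,\,o_I+s_Ip_I+K)$ are disjoint.

Let each $b_{j,v,k}(x)$ be an independent uniform polynomial of degree less than $T$, plus $x^{o_I+\beta p_I}$ if block $(j,v)$ occupies cell $(k,\beta)$ for $I$. Workers receive evaluations at distinct points fixed independently of $\mathcal S$. Privacy follows as in Section V-B.

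The output polynomial has three kinds of terms.

1. Terms involving a mask have exponents less than $T+K$.
2. If $i\notin I$, then $p_I$ divides $K/p_i$. The products of such $\mathbf A_{i,u}$ with the blocks placed for $I$ have exponents congruent to $o_I$ modulo $p_I$. They occupy at most $s_I+K/p_I$ exponents.
3. The numbers $eK/p_i$, for $i\in I$ and $e\in[rm]$, are nonzero and pairwise distinct modulo $p_I$, as one sees by reducing modulo each $p_i$. Hence every desired block product has an exponent shared with no other term.

The number of exponents that can occur is therefore at most

$$|\mathcal S|mn+\sum_{I\ne\emptyset}\Big(s_I+\frac K{p_I}\Big)+T+K\le|\mathcal S|mn+\frac{w(\mathcal S)n}r+T+2\prod_{i=1}^{L_A}(p_i+1).$$

The $k$th prime is less than $k^2$ for $k\ge2$, so $p_i+1\le(rm+L_A)^2$.

It remains to choose the evaluation points. For a request with exponent set $\mathcal E$ and a set $\mathcal R$ of $|\mathcal E|$ workers, the determinant $\det(x_g^e)_{g\in\mathcal R,\,e\in\mathcal E}$ is a nonzero polynomial in every characteristic, since its expansion consists of distinct monomials. Multiply all these determinants together with $\prod_{g<g'}(x_g-x_{g'})$. If $q$ exceeds the degree of this product, it is nonzero at some point of $\mathbb F_q^N$. For this single choice of points and every request, any $|\mathcal E|$ outputs determine all coefficients of the output polynomial, including the desired blocks. ∎
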